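# An All-or-Nothing Threshold for Length-Restricted Means under Dynamic Time Warping in Finite Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ point sequences with at most $m$ vertices each, the restricted $(p,q)$-mean problem asks for a sequence with at most $\ell$ vertices that minimizes the sum of the $q$th powers of the $p$-DTW distances. For $p=q$, Buchin, Driemel, van Greevenbroek, Psarros and Rohde obtain the factor $2^p+\varepsilon$ in every metric space. We study how far this can be improved in explicitly given finite metrics, by randomized algorithms that take time $f(\ell,m)N^{O(1)}$ on inputs of size $N$.

We prove that either no constant factor below $2^q$ is achievable, or every constant factor above $1$ is. The first case holds if and only if the Parameterized Inapproximability Hypothesis holds in its randomized search form. The lower bound needs only the distances $1$ and $2$, and it allows outputs of any length. We also show that the factor $2^q-\varepsilon$ is achievable in time $f(\ell,m)N^{O(1+\varepsilon\ell)}$. This exponent is optimal up to a constant factor, provided that gap label cover with $k$ left vertices needs time $N^{\Omega(k)}$.

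## 1 Introduction

Dynamic time warping compares two point sequences by traversing both from start to end, at speeds that may vary, and adding up the distances between the points visited together. In the $p$-DTW distance these distances are aggregated by an $\ell_p$-norm. A mean of a set of sequences minimizes the sum of the $q$th powers of its $p$-DTW distances to them. Computing a mean is NP-hard [2, 3].

Buchin, Driemel, van Greevenbroek, Psarros and Rohde [1] bound the complexity of the mean by a parameter $\ell$. For $p=q$ they give a sampling algorithm that works in any metric space. It achieves the factor $2^p+\varepsilon$ in time $O(nm^{\ell+1})$ for fixed $\ell$ and $\varepsilon$. The factor comes from moving each vertex of an optimal mean to a nearby input vertex.

In a finite metric this loss looks avoidable. Exhaustive search finds an optimal mean in time $N^{\ell+O(1)}$. For $k$-median and $k$-means, where the same rounding loses factors $2$ and $4$, fixed-parameter algorithms do better [5]. We show that under DTW any constant improvement would give an approximation scheme and refute a central hypothesis of parameterized complexity.

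### 1.1 Related Work

Bulteau, Froese and Niedermeier [3] and Buchin, Driemel and Struijs [2] prove hardness of the exact unrestricted problem. Hardness of approximation is left open in [1]. Conradi, Kolbe, Psarros and Rohde [7] give coresets and polynomial-time approximations for Euclidean inputs, with factors that grow with $m$. We know of no published lower bound matching the factor $2^p$ in finite metrics.

The closest results concern the clustering of points. Cohen-Addad, Gupta, Kumar, Lee and Li [5] obtain the factors $1+2/e+\varepsilon$ for $k$-median and $1+8/e+\varepsilon$ for $k$-means in fixed-parameter time. Thus lower bounds inherited from these problems cannot reach $2$ or $4$. Goyal, Jaiswal and Kumar [9] analyze sampling for constrained clustering, prove that their analysis is tight, and ask for hardness results. Cohen-Addad, Karthik and Lee [6] prove NP-hardness of the factors $2-\varepsilon$ and $4-\varepsilon$ for a constant number of centers placed anywhere in a high-dimensional $\ell_\infty$-space. That result depends on the possible centers not being listed in the input. Karthik, Lee and Manurangsi [13] relate the parameterized approximability of $k$-median, maximum coverage and 2-CSP.

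The Parameterized Inapproximability Hypothesis (PIH) is due to Lokshtanov, Ramanujan, Saurabh and Zehavi [14]. It has been derived from the Exponential Time Hypothesis (ETH), together with lower bounds $N^{k^{\Omega(1)}}$ for small soundness [11]. Manurangsi [15] excludes time $N^{o(k)}$ for gap label cover under Gap-ETH.

A recent preprint [16], whose proof we have not examined, announces that ETH is false. This would make those derivations vacuous, but we know of no argument that it refutes their conclusions. We therefore assume neither ETH nor Gap-ETH. Our reductions are unconditional, and we prove that the hypothesis behind our main lower bound is also necessary.

### 1.2 Overview of Results

All results hold for fixed rational $p,q\ge1$ and explicitly given finite metrics. We call a running time $f(\ell,m)N^{O(1)}$ *FPT time*. The algorithm of [1] runs in FPT time.

In Section 2.2 we show that, under PIH, no FPT algorithm achieves a constant factor below $2^q$. Each vertex of the mean computes a cyclic shift from a hashed label, and the shift determines which part of an input sequence the vertex is close to. Consistent labels give equal shifts. Inconsistent labels give independent shifts, and then a warping can profit only from a short monotone subsequence. Section 2.1 provides the probabilistic tools.

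In Section 2.3 we prove the converse: if PIH fails, every constant factor above $1$ is achievable in FPT time. We also give an unconditional algorithm with factor $2^q-\Omega(K/\ell)$ and running time $f(\ell,m)N^{K+O(1)}$, for any $K\le\ell$.

In Section 2.4 we give a sharper reduction, which limits improvements that vanish as $\ell$ grows. Unless gap label cover can be solved in time $N^{O(\log k)}$ for each fixed $k$, no FPT algorithm achieves $2^q-\ell^{\gamma-1}$ for a constant $\gamma>0$. If gap label cover needs time $N^{\Omega(k)}$, the optimal exponent of $N$ for the factor $2^q-\varepsilon$ is $\Theta(1+\varepsilon\ell)$.

Section 3 transfers the threshold to clustering.

### 1.3 Preliminaries

The metric space $(X,\rho)$ is given by its distance table. We write $X^{\le\ell}$ for the set of nonempty sequences with at most $\ell$ vertices, and $x^{(w)}$ for a *run* of $w$ copies of $x$.

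**Definition 1.** A *warping* of $c$ and $\tau$ is a sequence of index pairs from $(1,1)$ to $(|c|,|\tau|)$ with steps in $\{(0,1),(1,0),(1,1)\}$. We set
$$Y(c,\tau)=\min_W\sum_{(j,i)\in W}\rho(c_j,\tau_i)^p,\qquad d_p(c,\tau)=Y(c,\tau)^{1/p}.$$
For a set $T\subseteq X^{\le m}$ of $n$ sequences let $\operatorname{cost}(T,c)=\sum_{\tau\in T}d_p(c,\tau)^q$. The *restricted $(p,q)$-mean problem* asks for a minimizer in $X^{\le\ell}$. Its cost is $\mathrm{OPT}_\ell$.

Throughout, $N$ is the input size, and $f$ is a computable function that may change between occurrences. Algorithms may be randomized, with success probability $2/3$. As in [1], we assume that costs can be evaluated and compared. Hidden constants may depend on $p$ and $q$.

Put $\theta=q/p$ and $M=m+\ell$. A warping has at most $M$ pairs. So if $c,c'\in X^{\le \ell}$ have equal length, Minkowski's inequality gives
$$|d_p(c,\tau)-d_p(c',\tau)|\le M\max_j\rho(c_j,c'_j).\tag{1}$$

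Fix $\kappa\in(0,1/(2^q+1)]$ such that the derivative of $x^\theta$ lies in $[\kappa,1/\kappa]$ on $[1,2^p+1]$. For $\xi\in[0,1]$ and $\chi,y\ge0$,
$$y\ge2^p+\xi-\chi\quad\Longrightarrow\quad y^\theta\ge2^q+\kappa\xi-\chi/\kappa.\tag{2}$$
For $\chi\le1$ this follows from the mean value theorem. For $\chi>1$ the claimed lower bound is negative.

A *2-CSP* has variables with explicit finite domains and constraints on pairs of distinct variables. Parallel constraints are allowed.

**Hypothesis 2 (PIH, randomized search form; cf. [11, 14]).** There is an $\eta>0$ for which no algorithm, given a satisfiable 2-CSP with $k$ constraints, finds an assignment satisfying a $(1-\eta)$-fraction of them in time $f(k)N^{O(1)}$.

A search algorithm also decides the gap problem, so the decision form of the hypothesis for randomized algorithms implies this form.

**Definition 3 (label cover).** An instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, nonempty alphabets $\Sigma_u$ for $u\in U$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma_u\to\Sigma$ for each edge. All $k=|U|$ left vertices have the same degree.

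A *labeling* $\varphi$ assigns labels $\varphi(u)\in\Sigma_u$ to some or all left vertices. For $\psi:V\to\Sigma$, let $\operatorname{val}(\varphi,\psi)$ be the fraction of all edges $uv$ for which $\varphi(u)$ is defined and $\pi_{uv}(\varphi(u))=\psi(v)$. The *value* of $\varphi$ is the maximum over $\psi$. The value of the instance is the maximum over $\varphi$.

**Theorem 4 (Rao [17]).** There is an absolute constant $c_0>0$ such that the $R$-fold parallel repetition of a label cover instance of value at most $1-\eta$ has value at most $\exp(-c_0\eta^2R)$.

## 2 Approximability of the Restricted Mean Problem

Our main result is the following equivalence.

**Theorem 5.** For fixed rational $p,q\ge1$, the following statements are equivalent.

- **(a)** For some $\varepsilon>0$, an FPT algorithm returns a sequence, of any length, with cost at most $(2^q-\varepsilon)\mathrm{OPT}_\ell$ whenever all nonzero distances are $1$ or $2$ and every point of $X$ is an input vertex.
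- **(b)** Hypothesis 2 is false.
- **(c)** For every $\varepsilon>0$, an FPT algorithm returns a $(1+\varepsilon)$-approximate restricted $(p,q)$-mean in every finite metric. The exponent of $N$ may depend on $\varepsilon$.

Clearly (c) implies (a). We prove the other two implications in Sections 2.2 and 2.3.

### 2.1 Random Tests

Both of our hardness reductions create an input sequence for each outcome of the following experiment. The hash function plays the role of Feige's partition systems [8].

**Definition 6 (test).** Let $s$ be a power of two. A *$(t,s)$-test* $\omega=(v,u_1,\dots,u_t,h)$ is drawn as follows. Choose $v\in V$ with probability proportional to its degree. Choose neighbors $u_1,\dots,u_t$ of $v$ uniformly and independently. Independently, choose a function $h:\Sigma\to\{0,\dots,s-1\}$ with uniform, $s$-wise independent values.

Each $u_bv$ is a uniform edge, so each $u_b$ is uniform in $U$. For $h$ we use a random polynomial of degree less than $s$ over a binary field with at least $\max(|\Sigma|,s)$ elements, truncated to $\log_2s$ bits.

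All degrees in $V$ divide $k!$. For constant $s$, the experiment is therefore a uniform draw from a list $\Omega$ of length $f(k,t)N^{O(s)}$. We may repeat this list, and we regard its entries as distinct tests.

Given labelings $\varphi_1,\dots,\varphi_t$, index $b$ casts the *vote* $\pi_{u_bv}(\varphi_b(u_b))$ if $\varphi_b(u_b)$ is defined. Let $\operatorname{pl}(\omega)$ be the largest number of equal votes.

**Lemma 7.** Let $\lambda=\sum_b|\operatorname{dom}\varphi_b|/k$ be the expected number of votes. There is a $\psi:V\to\Sigma$ with
$$\mathrm E[\operatorname{pl}]\le\sqrt{\lambda\Bigl(1+\sum\nolimits_b\operatorname{val}(\varphi_b,\psi)\Bigr)}.$$

The next lemma adapts the classical first-moment bound for longest increasing subsequences [12].

**Lemma 8.** Fix $y_1,\dots,y_r\in\Sigma$, integers $o_1,\dots,o_r$, and $P\ge0$. Put $x_i=(h(y_i)+o_i)\bmod s$. Let $\Lambda$ be the largest size of a set $I\subseteq[r]$ on which $x_i$ is nondecreasing and no value $y_i$ occurs more than $P$ times. For every integer $1\le R\le s$,
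$$\mathrm E_h[\Lambda]\le RP+6r/R.$$

Both proofs are in Appendix A.1.

### 2.2 Hardness for Distances One and Two

#### 2.2.1 Construction

Fix $\zeta\in(0,1)$, and let $s$ be a power of two that is sufficiently large in terms of $p$ and $\zeta$. Given a label cover instance, put
$$H=\lceil5\cdot2^p/\zeta\rceil\,k,\qquad\ell=2sk+2.$$
Let $\Omega$ be the list of $(s,s)$-tests. The space $X$ consists of

- *label points* $(b,u,\alpha)$, for $b\in[s]$, $u\in U$ and $\alpha\in\Sigma_u$;
- *test points* $(\omega,a)$, for $\omega\in\Omega$ and $0\le a<s$.

The points $(b,u,\alpha)$ and $(\omega,a)$ have distance $1$ if
$$u=u_b\quad\text{and}\quad a=\bigl(h(\pi_{uv}(\alpha))+b\bigr)\bmod s.$$
All other pairs of distinct points have distance $2$.

We repeat $\Omega$ until its length is at least $2^{p+2}sH/\zeta$ and at least the number of label points. We assign a label point $z_\omega$ to each test, using all label points as evenly as possible. The set $T$ consists of the sequences
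$$\tau_\omega=z_\omega,\ (\omega,0)^{(H)},\ z_\omega,\ (\omega,1)^{(H)},\ \dots,\ (\omega,s-1)^{(H)},\ z_\omega.$$
Every point is an input vertex. For fixed $\zeta$, both $m$ and $\ell$ are $O(k)$, and the construction takes time $f(k)N^{O(1)}$.

#### 2.2.2 Analysis

The next two lemmas are proved in Appendix A.2.

**Lemma 9.** If the label cover instance has value $1$, then $\mathrm{OPT}_\ell\le|\Omega|\bigl((1+\zeta)sH\bigr)^\theta$.

**Lemma 10.** Let $c$ be a sequence of any length with
$$\operatorname{cost}(T,c)<(1-\zeta)|\Omega|\bigl((1-\zeta)2^psH\bigr)^\theta.$$
Then $|c|<2^{p+1}sH$, and some labeling of value greater than $1/s$ uses only labels that occur in label points of $c$.

*Proof of Theorem 5, (a) ⇒ (b).* Choose $\zeta$ such that $2^q(1-\zeta)^{1+\theta}(1+\zeta)^{-\theta}>2^q-\varepsilon$. Fix any $\eta>0$, and take a satisfiable 2-CSP with $k_0$ constraints.

Form its constraint–variable instance of label cover. The left vertices are the constraints, their labels are their satisfying pairs, and each constraint projects to its two variables. If no assignment of a 2-CSP satisfies more than a $(1-\eta)$-fraction, this instance has value at most $1-\eta/2$. By Theorem 4, a constant number of repetitions reduces such a value to at most $1/s$.

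Apply that many repetitions to our instance, then the construction above, and then the algorithm from (a). By Lemma 9, the output $c$ satisfies the assumption of Lemma 10.

Restrict the domain of each variable to the values occurring in label points of $c$. Also retain one satisfying pair per constraint. The new domains have size $f(k_0)$. By Lemma 10, the repeated instance of the restricted 2-CSP has value greater than $1/s$. Hence the restricted 2-CSP has an assignment satisfying more than a $(1-\eta)$-fraction, and exhaustive search finds it. ∎

### 2.3 Algorithms Below the Factor $2^q$

#### 2.3.1 Reducing the Number of Sequences

Let $c^*$ be an optimal restricted mean, and let $0<\zeta\le1/2$. A *guess* consists of a distance $r$ from the table and a sequence $\bar c$ of at most $\ell$ vertices taken from one input sequence. There are $f(\ell,m)N^{O(1)}$ guesses. A guess is *right* if
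$$|\bar c|=|c^*|,\qquad\max_j\rho(\bar c_j,c_j^*)\le r,\qquad nr^q\le\mathrm{OPT}_\ell.$$
A right guess exists. Take the input sequence closest to $c^*$, let $\bar c_j$ be one of its vertices matched to $c_j^*$, and put $r=\max_j\rho(\bar c_j,c_j^*)$.

For a guess define
$$\mathcal C=\{c\in X^{|\bar c|}:\max_j\rho(c_j,\bar c_j)\le2r\},\qquad T'=\{\tau\in T:d_p(\bar c,\tau)\le2Mr/\zeta\}.$$
Our algorithms try all guesses, always include $\bar c$ as a candidate, and return the cheapest candidate. If a right guess has $r=0$ or $T'=\emptyset$, then $\bar c$ is $(1+O(\zeta))$-approximate by (1). We exclude these cases from now on. Write $\operatorname{avg}(S,c)=\operatorname{cost}(S,c)/|S|$.

**Lemma 11.** For a right guess, let $S$ be a multiset of $f(\ell,m,\zeta)\lceil\log N\rceil$ independent uniform samples from $T'$. With probability at least $0.9$, all $c\in\mathcal C$, $\alpha\ge1$ and $\beta\ge0$ satisfy
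$$\operatorname{avg}(S,c)\le\alpha\operatorname{avg}(S,c^*)+\beta r^q\ \Longrightarrow\ \operatorname{cost}(T,c)\le(\alpha+\beta+O(\alpha\zeta))\,\mathrm{OPT}_\ell.$$

The proof is in Appendix A.3.

Let $P$ be the set of vertices of $\bar c$ and of the sequences in $S$. Let $\hat c_j$ be a point of $P$ closest to $c^*_j$. The triangle inequality gives
$$\rho(\hat c_j,\bar c_j)\le2r,\qquad\rho(\hat c_j,y)\le2\rho(c_j^*,y)\quad\text{for all }y\in P.\tag{3}$$
Since $(\log N)^\ell\le f(\ell)N$, we can enumerate $P^{\le\ell}$ in FPT time.

#### 2.3.2 Guessing a Few Vertices Exactly

The following algorithm interpolates between the rounding of [1] and exhaustive search.

**Theorem 12.** For every integer $1\le K\le\ell$, a $\bigl(2^q-\frac{\kappa K}{2\ell}\bigr)$-approximate restricted $(p,q)$-mean in a finite metric can be computed in time $f(\ell,m)N^{K+O(1)}$.

*Proof.* For each guess, draw $S$ and enumerate the sequences in $X^{\le\ell}$ with at most $K$ vertices outside $P$. This takes the stated time.

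Consider a right guess. Choose a uniformly random set $J$ of $\min(K,|c^*|)$ indices. Put $c_j=c_j^*$ for $j\in J$ and $c_j=\hat c_j$ otherwise. This sequence is enumerated and lies in $\mathcal C$.

For $\tau\in S$, fix an optimal warping with $c^*$. If its cost is zero, then $d_p(c,\tau)=0$ by (3). Otherwise let $\xi$ be the fraction of $Y(c^*,\tau)$ contributed by the indices in $J$. Then $\mathrm E[\xi]\ge K/\ell$, and (3) gives
$$d_p(c,\tau)^q\le\bigl(2^p-(2^p-1)\xi\bigr)^\theta d_p(c^*,\tau)^q\le(2^q-\kappa\xi)\,d_p(c^*,\tau)^q.$$
So some $J$ satisfies $\operatorname{avg}(S,c)\le(2^q-\kappa K/\ell)\operatorname{avg}(S,c^*)$. Apply Lemma 11, with $\zeta$ a sufficiently small constant multiple of $1/\ell$. ∎

#### 2.3.3 An Approximation Scheme if PIH Fails

We now encode the choice of the mean as a 2-CSP. We borrow the guessing of leaders and radii from [5], and the splitting of a logarithmic-size sample into boundedly many blocks from [13]. The difficulty is that the gap of the 2-CSP must not depend on $\ell$ or $m$.

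**Lemma 13.** Fix $\zeta$. From a guess and a sample $S$, one can compute in FPT time a list of 2-CSPs with at most $f(\ell,m)$ constraints each, whose assignments determine sequences in $\mathcal C$. For a right guess, the list contains a satisfiable 2-CSP in which every assignment violating at most a $\zeta$-fraction of the constraints determines a sequence $c$ with
$$\operatorname{avg}(S,c)\le(1+O(\zeta))\operatorname{avg}(S,c^*)+O(\zeta)r^q.$$
The hidden constants depend only on $p$ and $q$.

The proof is in Appendix A.3.

*Proof of Theorem 5, (b) ⇒ (c).* Let $\zeta$ be small in terms of $\varepsilon,p,q$, and take the 2-CSP algorithm for $\eta=\zeta$. Run it three times on every 2-CSP of every guess, stopping it at its time bound. Return the cheapest sequence obtained. By Lemmas 11 and 13, it is $(1+O(\zeta))$-approximate with probability at least $0.9-1/27$. ∎

### 2.4 The Cost of a Small Improvement

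Theorem 12 gains only $\Theta(1/\ell)$ for each additional factor $N$ in the running time. The following reduction has the same rate.

**Theorem 14.** There are $\delta>0$ and an integer $C$, depending only on $p$ and $q$, with the following property. Let $K,t,\ell$ be positive integers with $\ell\ge CKt$. Given a label cover instance of size $N$ with $k\ge K\log_2(3t)$ left vertices, one can construct in time $f(k,\ell)N^{Ck/K}$ a mean instance with $m\le\ell^C$ and a number $\Gamma>0$ such that:

- if the value is $1$, then $\mathrm{OPT}_\ell\le\Gamma$;
- if the value is at most $\delta$, then $\mathrm{OPT}_\ell>(2^q-C/t)\Gamma$.

In Section 2.2, a wrong label point costs no more than any other point, so chance matches are free. Here a wrong label point has distance $3$, as in the reduction of Guha and Khuller [10]. We arrange that the warping can rarely avoid such a point, so its expected loss outweighs its chance matches.

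#### 2.4.1 Construction

Let $s\ge21\cdot2^p/\kappa^2$ be a fixed power of two, and put
$$\gamma=s^{-4}/2,\qquad\beta=8^{-1/\gamma},\qquad\delta=\beta\gamma/2.$$
Duplicate fewer than $K$ distinct left vertices so that $K$ divides $k$. This preserves value $1$, and it at most doubles $k$ and the value. Put $d=k/K\ge\log_2(3t)$.

We bundle the left vertices with a sampler, a standard device in gap amplification (cf. [4]). Missing proofs of this section are in Appendix A.4.

**Lemma 15.** There are $t$ partitions of $U$, each into $K$ parts of size $d$, with the following property. For every $U'\subseteq U$ with $|U'|\le\beta k$, fewer than $K$ of the $tK$ parts have more than $\gamma d$ elements in $U'$.

We find such partitions by exhaustive search and list their parts as $A_1,\dots,A_{tK}$, one partition after another. Let $\Omega$ be the list of $(t,s)$-tests, repeated so that $|\Omega|\ge t\ell$. For a test, let $g_b$ be the index of the part of the $b$th partition that contains $u_b$. Then $g_1<\dots<g_t$, and each part is selected with probability $1/K$.

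Put $L=\lfloor(\ell-1)/2\rfloor$. For $C\ge7s$ we have $L\ge(tK+2)s$. For $g\in[tK]$ define the integer intervals
$$I_g^-=(gs,(g+1)s],\qquad I_g=((g-1)s,(g+1)s],\qquad I_g^+=((g-1)s,(g+2)s].$$
They satisfy
$$I_g^-\subseteq I_g+\sigma\subseteq I_g^+\qquad\text{for }0\le\sigma<s.\tag{4}$$

The space $X$ consists of

- *label points* $(i,\varphi)$, where $i\in[L]$ and $\varphi$ is a labeling whose domain is the union of the at most three parts $A_g$ with $i\in I_g^+$;
- *test points* $z_\omega$ and $(\omega,b,a)$, where $\omega\in\Omega$, $b\in[t]$ and $a\in I_{g_b}$;
- a *separator* $\#$.

The points $(i,\varphi)$ and $(\omega,b,a)$ have distance $1$ if
$$i\in I_{g_b}^+\quad\text{and}\quad i-a=h\bigl(\pi_{u_bv}(\varphi(u_b))\bigr).$$
Every other pair of a label point and a test point has distance $3$. Distinct points of the same kind have distance $2$. Put
$$Z=2st,\qquad w=\lceil2(2^p+1)Z\rceil,\qquad D=3w\ell t,\qquad H=\lceil D^p\rceil.$$
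The separator has distance $D$ from every other point. This is a metric, since two steps of length $1$ end at a point of the starting kind. Also,
$$wD^p\ge(2^p+1)ZH.\tag{5}$$

Each test contributes two input sequences. The *frame* $\tau'_\omega$ consists of exactly $\ell$ runs, alternating between $\#^{(w)}$ and $z_\omega^{(w)}$ and starting with the former. The second sequence is
$$\tau_\omega=\#^{(w)},\ \tau_\omega[1],\ \#^{(w)},\ \dots,\ \tau_\omega[L-s+1],\ \#^{(w)}.$$
The *piece* $\tau_\omega[a]$ consists of $z_\omega^{(w)}$, followed by a run $(\omega,b,a)^{(H)}$ for each of the at most two $b$ with $a\in I_{g_b}$. In total $\tau_\omega$ has $Z$ runs of this last form.

There are at most $LN^{3d}$ label points, and $m\le\ell w+ZH=\ell^{O(1)}$. This gives the size and time bounds of Theorem 14.

#### 2.4.2 Analysis

Put $\Gamma_0=|\Omega|(ZH)^\theta$.

**Lemma 16.** If the value is $1$, then $\mathrm{OPT}_\ell\le\Gamma:=\bigl((1+1/t)^\theta+1/t\bigr)\Gamma_0$.

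From now on suppose that the value after duplication is at most $\beta\gamma$. Let $c\in X^{\le\ell}$ have cost less than $2^q\Gamma_0$.

By (5), some frame has $Y(c,\tau'_\omega)<wD^p$. So each of its $\ell$ runs has a vertex that is matched at distance less than $D$. The matched vertices of $c$ alternate between separators and other points. Therefore
$$c=(\#,c_1,\#,c_2,\dots,\#,c_L,\#),$$
followed by one more vertex if $\ell$ is even, and no $c_j$ is a separator. We call $c_j$ the $j$th *cell*.

Let $F$ be the number of label points among the first $(tK+2)s$ cells. Let $Q(\omega)$ be the number of label points among the cells in $I^-_{g_1}\cup\dots\cup I^-_{g_t}$. The intervals $I_g^-$ are disjoint and miss only $2s$ of those first cells. Thus
$$Q\le Z,\qquad\mathrm E[Q]\ge(F-2s)/K.\tag{6}$$

To count matches at distance $1$, we split the cells into *layers* $e\in[3s]$. A part $A_g$ is *used* in layer $e$ if the cell $j=(g-1)s+e$ is a label point $(i,\varphi)$ with $i\in I_g^+$. In that case we label $A_g$ by $\varphi$ and give it the offset $j-i$. The used parts of the $b$th partition define a labeling $\varphi_b^e$.

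For a test, each $b$ for which $A_{g_b}$ is used casts a vote $y_b$ and has an offset $o_b$. Let $\Lambda_e(\omega)$ be the length of a longest nondecreasing subsequence of the numbers $(h(y_b)+o_b)\bmod s$, taken in order of $b$. Put $\Lambda=\sum_e\Lambda_e$.

**Lemma 17.** If $c$ contains no test point of $\omega$, then
$$Y(c,\tau_\omega)/H\ge2^pZ+Q(\omega)-2^p\bigl(\Lambda(\omega)+5s^2\bigr).$$

**Lemma 18.** $\mathrm E[\Lambda]\le21F/(sK)+3s^4$.

*Proof of Theorem 14.* By Lemma 17 and (2), all but at most $\ell\le|\Omega|/t$ tests satisfy
$$\Bigl(\frac{Y(c,\tau_\omega)}{ZH}\Bigr)^\theta\ge2^q+\frac1Z\Bigl(\kappa Q-\frac{2^p}\kappa(\Lambda+5s^2)\Bigr).$$
The right side is at most $2^q+1$, so the exceptional tests lower the average by $O(1/t)$. By (6), Lemma 18 and the choice of $s$,
$$\mathrm E\Bigl[\kappa Q-\frac{2^p}\kappa\Lambda\Bigr]\ge\frac FK\Bigl(\kappa-\frac{21\cdot2^p}{\kappa s}\Bigr)-O(1)\ge-O(1).$$
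Hence $\mathrm{OPT}_\ell\ge(2^q-O(1/t))\Gamma_0$. Since $\Gamma=(1+O(1/t))\Gamma_0$, the theorem follows with Lemma 16 for sufficiently large $C$. ∎

To state the consequences, take $\delta$ from Theorem 14. Let $\mathsf e(k)$ be the infimum of all $a$ such that, for this fixed $k$, label cover instances of value $1$ can be distinguished from those of value at most $\delta$ in time $O(N^a)$. Exhaustive search gives $\mathsf e(k)\le k+O(1)$.

For $0<\varepsilon<2^q-1$, let $\mathsf a(\ell,\varepsilon)$ be the infimum of all $a\ge1$ such that, for every fixed $m$, a $(2^q-\varepsilon)$-approximate restricted mean can be computed in time $O(N^a)$.

**Corollary 19.**

1. Unconditionally, $\mathsf a(\ell,\varepsilon)=O(1+\varepsilon\ell)$.
2. If $\limsup_k\mathsf e(k)/k>0$, then $\mathsf a(\ell,\varepsilon)=\Theta(1+\varepsilon\ell)$, uniformly in $\ell$ and $\varepsilon$.
3. If $\mathsf e(k)/\log k$ is unbounded as $k\to\infty$, then for no constant $\gamma'\in(0,1]$ does an FPT algorithm achieve the factor $2^q-\ell^{\gamma'-1}$.

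*Proof.* For the first claim use Theorem 12 with $K=\lceil2\varepsilon\ell/\kappa\rceil$, or exhaustive search if $K>\ell$.

For the second put $t=\lceil C/\varepsilon\rceil$ and $K=\lfloor\ell/(Ct)\rfloor$. If $K=0$, then $\varepsilon\ell=O(1)$ and there is nothing to prove. Otherwise $K=\Omega(\varepsilon\ell)$, and Theorem 14 gives $\mathsf e(k)\le\mathsf a(\ell,\varepsilon)\,Ck/K$ for all large $k$.

For the third put $t=k^{\lceil1/\gamma'\rceil}$, $K=\lfloor k/\log_2(3t)\rfloor$ and $\ell=CKt$. For large $k$ we have $\ell^{\gamma'-1}\ge k/(CKt)\ge C/t$. The algorithm and Theorem 14 would give $\mathsf e(k)=O(k/K)=O(\log k)$. ∎

## 3 Application to Clustering

In $(k,\ell,p,q)$-clustering [1], one chooses $k$ centers from $X^{\le\ell}$, and each input sequence pays the $q$th power of its distance to the nearest center. For $p=q$ and fixed $k$, the algorithm of [1] achieves any constant factor above $2^p$ in FPT time.

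**Corollary 20.** Under Hypothesis 2, for every fixed number $k$ of centers, no FPT algorithm approximates $(k,\ell,p,q)$-clustering in finite metrics within a constant factor below $2^q$.

*Proof.* Take a mean instance with distances $1$ and $2$, so that $\mathrm{OPT}_\ell\le n(2M)^q$. Add $k-1$ points, each at distance $5nM$ from every other point. For each new point $x$, add the input sequence $(x,x)$. The optimal clustering costs at most $\mathrm{OPT}_\ell$.

A solution of cost at most $2^q\mathrm{OPT}_\ell$ matches no pair at distance $5nM$. It therefore spends one center on each new sequence, and the remaining center serves all original sequences using original points. Now apply Theorem 5. ∎

## 4 Conclusions

In finite metrics, the factor $2^p$ of [1] is the best constant for FPT algorithms exactly when PIH holds in its randomized search form. Under a stronger assumption on label cover, guessing a few vertices exactly is an optimal way to go below it, up to a constant factor in the exponent.

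Our hard metrics are not Euclidean, so the results do not limit the Euclidean approximation scheme of [1]. Our converse also treats $m$ as a parameter. It remains open whether the lower bound follows from $\mathrm{W}[1]\ne\mathrm{FPT}$ alone when the running time must be polynomial in $m$.

## A Appendix

### A.1 Missing Proofs of Section 2.1

*Proof of Lemma 7.* Let $n_y$ be the number of votes for $y$, and put $\mu_v(y)=\mathrm E[n_y\mid v]$. Let $\psi(v)$ maximize $\mu_v$. Given $v$, the indices vote independently, so $\mathrm E[n_y^2\mid v]\le\mu_v(y)+\mu_v(y)^2$. Therefore
$$\mathrm E[\operatorname{pl}\mid v]^2\le\sum_y\mathrm E[n_y^2\mid v]\le\Bigl(\sum_y\mu_v(y)\Bigr)\bigl(1+\mu_v(\psi(v))\bigr).$$
The two factors on the right have expectations $\lambda$ and $1+\sum_b\operatorname{val}(\varphi_b,\psi)$. Take square roots and apply the Cauchy–Schwarz inequality over $v$. ∎

*Proof of Lemma 8.* Call an $R$-subset of $[r]$ *good* if its values $y_i$ are distinct and its values $x_i$ are nondecreasing. When we pick elements of an optimal $I$ one at a time, each choice excludes at most $P$ elements. So there are at least $(\Lambda-RP)_+^R/R!$ good subsets.

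For a fixed subset with distinct $y_i$, the $x_i$ are independent and uniform. The subset is good with probability
$$\binom{s+R-1}{R}s^{-R}\le\frac{2^R}{R!}\le(6/R)^R.$$
There are at most $r^R/R!$ subsets, so $\mathrm E[(\Lambda-RP)_+^R]\le(6r/R)^R$. Jensen's inequality gives the claim. ∎

### A.2 Missing Proofs of Section 2.2

*Proof of Lemma 9.* Let $\operatorname{val}(\varphi,\psi)=1$. List the $sk$ points $(b,u,\varphi(u))$ in order of $b$. Let $c$ consist of two copies of this list, with an arbitrary extra vertex at each end.

For a test $\omega$, the point $(b,u_b,\varphi(u_b))$ has distance $1$ from $(\omega,(h(\psi(v))+b)\bmod s)$. As $b$ increases, these positions form a cyclic shift of $0,\dots,s-1$. Since the list appears twice, $c$ has a subsequence of interior vertices at distance $1$ from $(\omega,0),\dots,(\omega,s-1)$, in this order.

Match these vertices to the $s$ long runs. Match each copy of $z_\omega$ to the vertices of $c$ in the corresponding gap, or to the preceding selected vertex if the gap is empty. At most $\ell+s\le5sk$ pairs involve $z_\omega$. Hence
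$$Y(c,\tau_\omega)\le sH+5sk\,2^p\le(1+\zeta)sH.\qquad∎$$

*Proof of Lemma 10.* Put $A=2^{p+1}H/k$, which depends only on $p$ and $\zeta$. Choose integers $R$, $G$ and $s$, in this order, such that $s\ge\max(R,4/\zeta)$ is a power of two and
$$6A/R+RA/G+RG\sqrt{2/s}\le\zeta^2/2.\tag{7}$$
Call $\omega$ *expensive* if $Y(c,\tau_\omega)\ge(1-\zeta)2^psH$. By assumption, a test is expensive with probability less than $1-\zeta$.

*The length.* Every point occurs in at most a $2/s$-fraction of the input sequences. By Markov's inequality, with probability at least $1-4/s\ge1-\zeta$, at least half of the vertices of $c$ do not occur in $\tau_\omega$. In that case $Y(c,\tau_\omega)\ge|c|/2$. It follows that $|c|<2^{p+1}sH=Ask$.

*The labeling.* Suppose that every labeling formed from labels in $c$ has value at most $1/s$.

For a test, an *item* is an index $j$ with $c_j=(b,u_b,\alpha)$ for some $b$ and $\alpha$. Its vote is $\pi_{u_bv}(\alpha)$ and its offset is $b$. The expected number of items is at most $|c|/k\le As$. Let $P(\omega)$ be the largest number of distinct offsets among items with a common vote. Neither the items nor $P$ depend on $h$.

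Call $(b,u)$ *crowded* if more than $G$ vertices of $c$ have the form $(b,u,\cdot)$. There are at most $Ask/G$ crowded pairs. So the expected number of $b$ with $(b,u_b)$ crowded is at most $As/G$.

Distribute the labels of the other pairs over $G$ families of labelings $(\varphi_1,\dots,\varphi_s)$. By Lemma 7, each family has $\mathrm E[\operatorname{pl}]\le\sqrt{2s}$. Thus
$$\mathrm E[P]\le As/G+G\sqrt{2s}.$$

Fix an optimal warping of $c$ and $\tau_\omega$. Say that $a$ is *hit* if some copy of $(\omega,a)$ is matched at distance $1$, and select one matched item for each hit. An item is at distance $1$ from only one test point of $\omega$. Hence the selected items are distinct, and their positions $a$ increase along $c$. Two selected items with the same vote have different offsets, so no vote occurs more than $P$ times among them.

Lemma 8 and (7) now bound the expected number of hits by
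$$R\,\mathrm E[P]+6As/R\le\zeta^2s/2.$$
So there are more than $\zeta s$ hits with probability at most $\zeta/2$. Also, $c$ contains a test point of $\omega$ with probability at most $|c|/|\Omega|\le\zeta/2$.

For every other test, at least $(1-\zeta)s$ long runs are matched entirely at distance $2$. Such a test is expensive, which is a contradiction. ∎

### A.3 Missing Proofs of Section 2.3

*Proof of Lemma 11.* By (1), $|d_p(c,\tau)-d_p(\bar c,\tau)|\le2Mr$ for all $c\in\mathcal C$, including $c^*$. For $\tau\notin T'$ this gives
$$d_p(c,\tau)^q\le\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^qd_p(c^*,\tau)^q.$$

For $\tau\in T'$ it gives $d_p(c,\tau)\le4Mr/\zeta$. Apply Hoeffding's inequality and a union bound over the at most $N^\ell$ sequences in $\mathcal C$. For a suitable $f$, with probability at least $0.9$ all of them satisfy $|\operatorname{avg}(S,c)-\operatorname{avg}(T',c)|\le\zeta r^q$.

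The assumption on $c$ then implies
$$\operatorname{cost}(T',c)\le\alpha\operatorname{cost}(T',c^*)+(\beta+2\alpha\zeta)nr^q.$$
Add the contribution of $T\setminus T'$ and use $nr^q\le\mathrm{OPT}_\ell$. ∎

*Proof of Lemma 13.* Scale the distances so that $r=1$. We describe the desired 2-CSP for a right guess. The list is obtained by trying all possibilities for the data that depend on $c^*$.

*Domains.* If $\rho(c_j^*,\hat c_j)\le\zeta/M$, put $X_j=\{\hat c_j\}$ and $c'_j=\hat c_j$. Otherwise let $r_j$ be the integer power of two with $r_j<\rho(c_j^*,\hat c_j)\le2r_j$, and put $c'_j=c_j^*$ and
$$X_j=\{x\in X:\rho(x,\bar c_j)\le2,\ \rho(x,\hat c_j)\le2r_j,\ \rho(x,P)>r_j\}.$$
Each $X_j$ has $O(|P|\log(M/\zeta))$ possibilities, so all choices can be tried in FPT time.

We have $c'\in\prod_jX_j\subseteq\mathcal C$. By (1), $d_p(c',\tau)\le d_p(c^*,\tau)+\zeta$. In the second case $X_j$ has diameter at most $4r_j$. So in both cases
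$$\rho(x',y)\le5\rho(x,y)\qquad\text{for all }x,x'\in X_j\text{ and }y\in P.\tag{8}$$

*Certificates.* A *certificate* for $\tau\in S$ consists of a warping $W$ between the lengths $|\bar c|$ and $|\tau|$, and numbers $a_1,\dots,a_{|\bar c|}$. These numbers are positive multiples of $\zeta^p/\ell$ and are at most $(4M/\zeta)^p+1$. A point $x\in X_j$ *meets* the certificate at $j$ if
$$\sum_{i:(j,i)\in W}\rho(x,\tau_i)^p\le a_j.$$
We keep only certificates that are met at every $j$ by some point of $X_j$. By (8), the sum is then at most $5^pa_j$ for every point of $X_j$.

Put $A=\sum_ja_j$ and $g_j=a_jA^{\theta-1}$, so that $\sum_jg_j=A^\theta$. Choose $C_1=C_1(p,q)$ with $(1+5^px)^\theta\le1+C_1x$ on $[0,1]$. If $c\in\prod_jX_j$ meets the certificate at all indices outside a set $J$, then
$$d_p(c,\tau)^q\le\Bigl(A+5^p\sum_{j\in J}a_j\Bigr)^\theta\le\sum_jg_j+C_1\sum_{j\in J}g_j.\tag{9}$$

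The *intended* certificate for $\tau$ uses an optimal warping with $c'$ and rounds each contribution up to a positive multiple of $\zeta^p/\ell$. It is met by $c'$ at every index, and $A\le d_p(c',\tau)^p+\zeta^p$. Hence
$$A^\theta\le\bigl(d_p(c^*,\tau)+2\zeta\bigr)^q\le(1+O(\zeta))\,d_p(c^*,\tau)^q+O(\zeta).\tag{10}$$

*Blocks and weights.* Each sequence has at most $F_0=f(\ell,m)\ge2$ certificates. Split $S$ into blocks $S_1,\dots,S_B$ of size at most $\lceil\log N/\log F_0\rceil$, with $B\le f(\ell,m)$. Each block has at most $F_0N$ joint choices of certificates.

Put $\iota=\zeta|S|/(B\ell)$. Using the intended certificates, define
$$w_{ij}=\Bigl\lceil\frac1\iota\sum_{\tau\in S_i}g_j(\tau)\Bigr\rceil.$$
There are at most $B\ell$ of these integers, and each is at most $f(\ell,m)$. So we can try all possibilities.

*The 2-CSP.* For each $j$ there is a variable $c_j$ with domain $X_j$. For each block $S_i$ there is a variable whose values are the joint choices of certificates with $\sum_{\tau\in S_i}g_j(\tau)\le\iota w_{ij}$ for all $j$. For each pair $(i,j)$ we add $w_{ij}$ copies of the constraint that $c_j$ meets, at $j$, all certificates chosen for $S_i$.

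The sequence $c'$ and the intended certificates satisfy every constraint. If an assignment violates at most a $\zeta$-fraction, summing (9) gives
$$\operatorname{cost}(S,c)\le(1+C_1\zeta)\,\iota\sum_{i,j}w_{ij}.$$
By the definition of $w_{ij}$ and by (10),
$$\iota\sum_{i,j}w_{ij}\le(1+O(\zeta))\operatorname{cost}(S,c^*)+O(\zeta)|S|.$$
Divide by $|S|$ and undo the scaling. ∎

### A.4 Missing Proofs of Section 2.4

*Proof of Lemma 15.* Obtain the partitions by cutting $t$ independent random permutations of $U$ into intervals of length $d$. Fix $U'$. Any $x$ prescribed places in these permutations all receive elements of $U'$ with probability at most $\beta^x$. So $K$ prescribed parts all have more than $\gamma d$ elements in $U'$ with probability at most $(2^d\beta^{\gamma d})^K=4^{-dK}$.

There are at most $2^{dK}$ sets $U'$, and $\binom{tK}K<(3t)^K$ choices of parts. The total failure probability is less than $(3t\,2^{-d})^K\le1$. ∎

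*Proof of Lemma 16.* Let $\operatorname{val}(\varphi,\psi)=1$. Let $c$ alternate between separators and label points, start with a separator, and have length $\ell$. For $i\in[L]$, its $i$th label point is $(i,\varphi)$, with $\varphi$ restricted to the required domain. If $\ell$ is even, the last label point is arbitrary.

For a test put $\sigma=h(\psi(v))$. Match the piece $\tau_\omega[a]$ to label point number $a+\sigma$, and match the separator runs to the adjacent separators. By (4), each of the $Z$ long runs is matched at distance $1$. At most $s$ label points remain at the two ends. Match them, with the remaining separators, to the first or last vertex of $\tau_\omega$. This gives
$$Y(c,\tau_\omega)\le ZH+3^pw\ell+sD^p\le(Z+s+1)H\le(1+1/t)ZH.$$

Matching each run of a frame to its own vertex gives $Y(c,\tau'_\omega)\le3^pw\ell\le H/t^p$. Hence $Y(c,\tau'_\omega)^\theta\le(ZH)^\theta/t$. Sum over all tests. ∎

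*Proof of Lemma 17.* If $Y(c,\tau_\omega)\ge wD^p$, the claim follows from (5) and $Q\le Z$. Otherwise, fix an optimal warping.

Number the separators of $c$ by $0,\dots,L$, so that cell $j$ lies between separators $j-1$ and $j$. Number the separator runs of $\tau_\omega$ by $0,\dots,L-s+1$. Run $a$ has a vertex matched to some separator $i_a$ of $c$.

We have $i_{a-1}<i_a$, since otherwise the whole piece $\tau_\omega[a]$ would be matched to a separator, at cost at least $wD^p$. So the *shifts* $\sigma_a=i_a-a$ are nondecreasing and lie in $\{0,\dots,s-1\}$.

Call $b$ *regular* if $\sigma_{a-1}=\sigma_a$ for all $a\in I_{g_b}$, and denote this common shift by $\sigma(b)$. The shift changes fewer than $s$ times, and each $a$ lies in at most two intervals $I_g$. Thus at most $2s$ indices $b$ are not regular. On the regular indices, $\sigma(b)$ is nondecreasing.

Let $b$ be regular and $a\in I_{g_b}$. The run of $(\omega,b,a)$ is matched only to cell $j=a+\sigma(b)$ and its two adjacent separators. Each of its $H$ vertices therefore contributes at least

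- $2^p$, if $c_j$ is a test point;
- $3^p\ge2^p+1$, if $c_j$ is a label point at distance $3$;
- $1=(2^p+1)-2^p$, if $c_j$ is a label point at distance $1$, which we call a *hit*.

There are at least $Z-4s^2$ such runs. By (4), the cells used for a regular $b$ include all of $I^-_{g_b}$. So at least $Q-2s^2$ of the runs correspond to label points. Consequently
$$Y(c,\tau_\omega)/H\ge2^p(Z-4s^2)+Q-2s^2-2^p\cdot\text{(number of hits)}.$$

It remains to show that there are at most $\Lambda$ hits. Assign a hit to the layer $e=j-(g_b-1)s$, which lies in $[3s]$ by (4). Each $b$ has at most one hit per layer.

For a hit, $c_j=(i,\varphi)$ with $i\in I_{g_b}^+$, so $A_{g_b}$ is used in that layer. Its vote satisfies $h(y_b)=i-a$, and its offset is $o_b=j-i$. Hence $h(y_b)+o_b=\sigma(b)$. The hits of layer $e$ thus form a nondecreasing subsequence, and there are at most $\Lambda_e$ of them. ∎

*Proof of Lemma 18.* Fix a layer $e$. Its expected number of votes $\lambda_e$ is the number of used parts divided by $K$. Let $\psi$ be given by Lemma 7.

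For $u\in U$, let $\nu(u)$ be the largest fraction of the edges at $u$ that one label can satisfy against $\psi$. The average of $\nu$ is at most the value of the instance, hence at most $\beta\gamma$. So $U'=\{u:\nu(u)>\gamma\}$ has at most $\beta k$ elements.

A used part $A_g$ contributes at most $\frac1k\sum_{u\in A_g}\nu(u)$ to $\sum_b\operatorname{val}(\varphi_b^e,\psi)$. By Lemma 15, this is at most $2\gamma/K$, except for fewer than $K$ parts that contribute at most $1/K$ each. The sum is therefore at most $2\gamma\lambda_e+1$. Since $2\gamma=s^{-4}$, Lemma 7 gives
$$\mathrm E[\operatorname{pl}]\le\sqrt{2\lambda_e+\lambda_e^2/s^4}\le\lambda_e/s^2+s^2.$$

Condition on $v,u_1,\dots,u_t$, and apply Lemma 8 with $R=s$ and $P=\operatorname{pl}$. Taking expectations yields
$$\mathrm E[\Lambda_e]\le s\,\mathrm E[\operatorname{pl}]+6\lambda_e/s\le7\lambda_e/s+s^3.$$
Every cell lies in at most three intervals $I_g^+$, so $\sum_e\lambda_e\le3F/K$. Summing over the $3s$ layers proves the lemma. ∎
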